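# A sharp factor-two law for the inertia-weighted Nadir of linearized power networks with heterogeneous machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest frequency excursion after a step disturbance, the Nadir, decides whether a power grid sheds load. Closed-form analyses of it require proportional machines or an aggregated network. We remove both requirements for the linearized lossless model, allowing arbitrary inertias, damping and topology, and turbine controls that are positive combinations of first-order lags.

Let $\mathcal N$ be the worst-case Nadir over all step disturbances, with frequencies and disturbances measured in inertia-weighted quadratic norms. Let $\rho$ be the supremum of the corresponding norm of the transfer matrix along the positive *real* axis, which is a property of a family of resistive circuits. We prove that $\rho\le\mathcal N\le2\rho$ for every number of buses, and that neither constant can be improved. The proof also gives an ellipsoidal envelope that bounds every bus frequency for all times and all steps. Its size is at most twice that of the best such envelope.

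A bound on $\rho$ is a single linear matrix inequality in the inertias, damping, droop gains and line weights. In the same metric, interconnecting areas can at most double the Nadir of the worst area. Dividing all inertias by $c\ge1$, with the weights held fixed, multiplies the Nadir by at most $2\sqrt c$.

## I. Introduction

When a power grid loses generation, its frequency falls until damping and turbine controls arrest it. The depth of the fall, the *Nadir*, determines whether protections disconnect load. It is the maximum over time of a superposition of many modes, and so it is much harder to relate to network data than the steady-state deviation or the initial rate of change of frequency (RoCoF).

Paganini and Mallada [1] analyzed this metric for networks in which every machine is a scaled copy of one representative machine. Under this *proportionality* assumption the dynamics diagonalize, and the Nadir of the center of inertia (COI) has a closed form. They found that damping matters much more than inertia. Without proportionality they obtained the steady state and a frequency-domain limit for high connectivity, but no estimate of the Nadir.

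Later analytical work has largely kept one of these two simplifications. The worst-case Nadir studies [2], [3] assume proportional parameters, and [3] lists the heterogeneous case as a direction for research. The coherence theory of [4] allows heterogeneous machines, but its time-domain theorem for high connectivity needs an integrability condition that excludes steps. The guarantees of [5], [6] concern an aggregated frequency; see [6] also for earlier uses of invariant ellipsoids in aggregated models. For full heterogeneous models, overshoot has been optimized numerically [7].

General systems theory compares transient peaks with a weighted supremum of the transfer function over the right half-plane. This is the Kreiss matrix theorem, and its constant is proportional to the order of the system [8], [9]. For matrices that are self-adjoint in an indefinite metric, the constant still grows with the smaller index of that metric [10]. Response bounds for mechanical systems with non-proportional damping are surveyed in [11]. We know of no earlier two-sided estimate, for the model of [1], whose constants are independent of the network and the machines.

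We give such an estimate for the linearized lossless model, with turbines made of parallel first-order lags. The contributions are as follows.

1. We prove $\rho\le\mathcal N\le2\rho$ with optimal constants. Here $\mathcal N$ is the worst-case Nadir in the inertia-weighted norm, and $\rho$ is computed from the transfer matrix at positive real arguments.
2. We prove a stronger matrix statement. The smallest ellipsoid that bounds the transfer matrix on the positive real axis, once doubled, bounds the step response for all time. This gives upper bounds at individual buses.
3. We express the condition $\rho\le1/\gamma$ as one linear matrix inequality (LMI). We also bound the effect on $\mathcal N$ of interconnection, reinforcement and uniform loss of inertia.
4. We relate $\rho$ to the COI Nadir at finite connectivity, and give a closed-form security condition for the aggregated model with different turbine time constants.
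5. We show that no universal constant exists if the machines are only assumed passive, or if one entry of the step response is compared with the same entry of the transfer matrix.

Section II presents the model and Section III the main theorem. Section IV proves it for the swing dynamics, and Section V adds the turbines. Section VI develops consequences, Section VII gives numerical illustrations, and Section VIII concludes. Some proofs are in the appendices.

## II. Preliminaries

Consider $n$ buses with angle deviations $\theta$, frequency deviations $w=\dot\theta$ and power disturbances $u$. There are $\ell\ge0$ turbine branches. Branch $j$ is located at bus $i(j)$, and has gain $k_j$ (an inverse droop) and time constant $\tau_j$. Starting from rest,

$$
M\dot w+Dw+L\theta+\sum_{j=1}^{\ell}k_j\xi_j\,e_{i(j)}=u,\qquad \tau_j\dot\xi_j=w_{i(j)}-\xi_j, \tag{1}
$$

where $e_i$ is the $i$-th coordinate vector. The transfer matrix from $u$ to $w$ is $T(s)=Y(s)^{-1}$, with

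$$
Y(s)=sM+K(s)+\frac{L}{s},\qquad K(s)=D+\sum_{j=1}^{\ell}\frac{k_j}{1+\tau_js}\,e_{i(j)}e_{i(j)}^T. \tag{2}
$$

**Assumption 1.** $M=\mathrm{diag}(m_i)\succ0$. The matrices $D$ and $L$ are real, symmetric and positive semidefinite. All $k_j$ and $\tau_j$ are positive, and $K(0)+L\succ0$.

This assumption is in force throughout. In a power network $D=\mathrm{diag}(d_i)$ and $L$ is the weighted Laplacian. The last condition then says that each connected component has some damping or droop.

**Remark 1 (Scope of the model).** As in [1], the power flow is linearized, lines are lossless and voltage magnitudes are constant. Deadbands, saturation and delays are not represented.

**Example 1.** With at most one branch per bus we obtain both machine models of [1],

$$
g_i(s)=\frac1{m_is+d_i},\qquad g_i(s)=\Big(m_is+d_i+\frac{k_i}{1+\tau_is}\Big)^{-1},
$$

with no relation among the parameters of different buses.

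**Example 2.** A governor in series with a reheat turbine has transfer function $k(1+F\tau_Rs)/[(1+\tau_Gs)(1+\tau_Rs)]$. It is a nonnegative combination of two branches when $\tau_G\le F\tau_R<\tau_R$, the usual parameter range [6].

For a step input of direction $u_0$ we write $w(t)=W(t)u_0$. The matrix $W(t)$ has Laplace transform $T(s)/s$ and is therefore symmetric.

Following [1, Sec. VI], we use inertia as the measure of machine size. Put $|x|_A^2=x^TAx$. For a symmetric matrix $G$, let $\|G\|_p$ be the Schatten $p$-norm of $M^{1/2}GM^{1/2}$, that is, the $\ell^p$ norm of its eigenvalues. The *worst-case Nadir* is

$$
\mathcal N:=\sup_{u_0\ne0}\ \sup_{t\ge0}\frac{|w(t)|_M}{|u_0|_{M^{-1}}}=\sup_{t\ge0}\|W(t)\|_\infty. \tag{3}
$$

Since $\dot w(0^+)=M^{-1}u_0$, this is the largest ratio of root-mean-square frequency excursion to root-mean-square initial RoCoF. It is measured in seconds, and it accounts for both the COI motion and the inter-area oscillations.

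Its static counterpart is

$$
\rho:=\sup_{\sigma>0}\|T(\sigma)\|_\infty,\qquad\text{equivalently}\qquad
\frac1\rho=\max\{\gamma:\ Y(\sigma)\succeq\gamma M\ \text{ for all }\sigma>0\}. \tag{4}
$$

This number is finite, because $Y(\sigma)\succeq M$ for $\sigma\ge1$ and $Y(\sigma)\succeq K(1)+L\succ0$ for $\sigma\le1$. In a power network, $Y(\sigma)$ is the conductance matrix of a resistive circuit: the lines have conductance matrix $L/\sigma$, and bus $i$ is grounded through the conductance $1/g_i(\sigma)$.

## III. Static envelopes for arbitrarily heterogeneous machines

### A. Envelopes

Call $\Psi\succ0$ a *dynamic envelope* if $-\Psi\preceq W(t)\preceq\Psi$ for all $t\ge0$. Since $W(t)$ is symmetric, this is equivalent to

$$
w(t)^T\Psi^{-1}w(t)\le u_0^T\Psi u_0\qquad\text{for all }t\ge0,\ u_0\in\mathbb R^n. \tag{5}
$$

Call $\Gamma$ a *static envelope* if $\Gamma\succeq T(\sigma)$ for all $\sigma>0$.

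For $1\le p<\infty$, let $\Gamma_p$ be the static envelope that minimizes $\|\Gamma\|_p$. A minimizer exists, since the feasible set is closed and contains $\rho M^{-1}$. It is unique: in the variable $\Gamma^{-1}$ the constraints $0\prec\Gamma^{-1}\preceq Y(\sigma)$ are convex, and $A\mapsto\mathrm{Tr}\,A^{-p}$ is strictly convex on positive definite matrices.

### B. Main result

**Theorem 1.** *Under Assumption 1 the following statements hold.*

*(a) For every $1\le p<\infty$, the matrix $2\Gamma_p$ is a dynamic envelope. In particular, for every step $u_0$ and every bus $i$,*

$$
\sup_{t\ge0}|w_i(t)|\le2\sqrt{(\Gamma_p)_{ii}\;u_0^T\Gamma_pu_0}. \tag{6}
$$

*(b) Every dynamic envelope $\Psi$ is a static envelope. Hence $\|2\Gamma_p\|_p\le2\|\Psi\|_p$.*

*(c) The worst-case Nadir satisfies*

$$
\rho\le\mathcal N\le2\rho, \tag{7}
$$

*and both constants are optimal.*

Part (a) is proved in Sections IV and V; inequality (6) follows from (5) by Cauchy–Schwarz.

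*Proof of (b), and of (c) given (a).* If $W$ is bounded, then

$$
T(\sigma)=\int_0^\infty\sigma e^{-\sigma t}\,W(t)\,dt\qquad(\sigma>0).
$$

Thus $T(\sigma)$ is an average of the matrices $W(t)$, which proves (b). This is the usual easy half of the Kreiss theorem [9].

Comparing $\Gamma_p$ with $\rho M^{-1}$ gives

$$
\|\Gamma_p\|_\infty\le\|\Gamma_p\|_p\le n^{1/p}\rho. \tag{8}
$$

By (a), $\mathcal N\le2n^{1/p}\rho$ for every $p$, so $\mathcal N\le2\rho$. Applying (b) to $\Psi=\mathcal NM^{-1}$ gives $\rho\le\mathcal N$.

One isolated machine shows optimality. For $g(s)=1/(ms+d)$ we have $\mathcal N=\rho=m/d$. For a machine with one turbine branch, direct minimization gives

$$
\inf_{\sigma>0}\frac1{g(\sigma)}=
\begin{cases}
d+2\sqrt{mk/\tau}-m/\tau,& m\le k\tau,\\[2pt]
d+k,& m\ge k\tau.
\end{cases} \tag{9}
$$

Take $m=1$, $d=0$ and $k=\tau\to\infty$, so that $\rho\to1/2$. With $y=k\xi$, the unit step response solves $\dot w=1-y$, $\dot y=w-y/\tau$. It converges to $\sin t$ on bounded intervals, so $\mathcal N/\rho\to2$. ∎

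### C. The proportional case

Suppose, as in [1], that $g_i=g_0/f_i$ and $m_i=mf_i$, and put $F=\mathrm{diag}(f_i)$. Then

$$
T(s)=F^{-1/2}V\,\mathrm{diag}\big(h_k(s)\big)V^TF^{-1/2},\qquad h_k(s)=\frac{sg_0(s)}{s+\lambda_kg_0(s)},
$$

where $V$ is orthogonal and the $\lambda_k\ge0$ are the eigenvalues of $F^{-1/2}LF^{-1/2}$. Since $\mathrm{Tr}\,A^p\ge\sum_kA_{kk}^p$ for $A\succeq0$, the matrix $\Gamma_p$ is obtained by replacing each $h_k(s)$ with $\sup_{\sigma>0}h_k(\sigma)$. Also $\rho=m\sup_{\sigma>0}g_0(\sigma)$, whatever the Laplacian.

The envelope therefore follows the modal decomposition when there is one, and remains defined when there is none.

### D. Limits of the theorem

Theorem 1 uses the structure (2) and treats all buses together. The following result, proved in Appendix B, shows that neither feature can simply be dropped.

**Proposition 2.** *For every integer $r\ge1$ there is a path network of $r+1$ swing machines with*

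$$
\sup_{\sigma>0}T_{11}(\sigma)\le\tfrac72,\qquad \sup_{t\ge0}W_{11}(t)\ge r-\tfrac12 .
$$

*Moreover, $T_{11}$ is stable and $\mathrm{Re}\,T_{11}(j\omega)>0$ for all real $\omega$.*

So the entries of $\Gamma_p$ in (6) cannot be replaced by the suprema of the entries of $T$, with any constant. Viewing $T_{11}$ as a single machine also shows that the passivity assumption of [1] is not sufficient for (7).

## IV. The swing dynamics

In this section we prove Theorem 1(a) when $\ell=0$ and $L\succ0$. The substitution $w\to M^{1/2}w$, $u\to M^{-1/2}u$ preserves envelopes and their norms, so we may take $M=I$. The step response then solves

$$
\ddot w+D\dot w+Lw=0,\qquad w(0)=0,\quad\dot w(0)=u_0. \tag{10}
$$

The difficulty is that $D$ and $L$ need not commute.

For a real square matrix $X$, define

$$
\Omega(X)=\tfrac12\,(D+X+X^T).
$$

If $X^TX=L$, then

$$
Y(\sigma)-2\Omega(X)=\frac1\sigma(\sigma I-X)^T(\sigma I-X)\succeq0\qquad(\sigma>0). \tag{11}
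$$

Factorizations of this type are classical [12]. Each factor $X$ with $\Omega(X)\succ0$ gives a static envelope. We first find a condition under which it also gives a dynamic one, and then show that the optimal factor meets the condition.

### A. A Lyapunov function

**Lemma 3.** *Suppose that $X^TX=L$, that $\Omega=\Omega(X)\succ0$, and that*

$$
\Omega X+X^T\Omega\preceq2\Omega^2. \tag{12}
$$

*Then $\Omega^{-1}$ is a dynamic envelope.*

*Proof.* Let $q=\dot w-Xw$. By (10),

$$
\dot q=-(D+X)\dot w-X^TXw=X^Tq-2\Omega\dot w.
$$

Consider

$$
\mathcal V=q^T\Omega^{-1}q+2w^Tq+2w^T\Omega w=|q+\Omega w|^2_{\Omega^{-1}}+|w|_\Omega^2.
$$

When the first expression is differentiated, the terms in $w^T\Omega\dot w$ cancel, leaving

$$
\dot{\mathcal V}=2q^T\Omega^{-1}X^Tq-2q^T(\dot w-Xw)
=(\Omega^{-1}q)^T\big(\Omega X+X^T\Omega-2\Omega^2\big)(\Omega^{-1}q)\le0.
$$

Hence $|w(t)|_\Omega^2\le\mathcal V(t)\le\mathcal V(0)=u_0^T\Omega^{-1}u_0$, which is (5). ∎

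### B. The optimal factor

The next argument uses contact points in the manner of John's theorem on extremal ellipsoids [13].

**Lemma 4.** *For each $1\le p<\infty$ there is a real matrix $X$ such that, with $\Omega=\Omega(X)$:*

*(i) $X^TX=L$ and $\Omega\succ0$;*

*(ii) $X\Omega^{-p-1}$ is symmetric and positive definite;*

*(iii) $\Omega^{-1}=2\Gamma_p$.*

*Proof.* Put $B=L^{1/2}$. Minimize $\mathrm{Tr}\,\Omega(UB)^{-p}$ over the real matrices $U$ with $U^TU\preceq I$ and $\Omega(UB)\succ0$. The choice $U=I$ is feasible. The contractions form a compact set, and the objective tends to infinity as $\Omega(UB)$ becomes singular. So a minimizer $U$ exists. Set $X=UB$, $\Omega=\Omega(X)$ and $\Lambda=\Omega^{-p-1}$.

For any contraction $U'$, the point $U+\epsilon(U'-U)$ is feasible for small $\epsilon>0$. The derivative of the objective in this direction is $-p\,\mathrm{Tr}[(U'-U)B\Lambda]$. Therefore $U$ maximizes $\mathrm{Tr}(U'B\Lambda)$ over all contractions $U'$.

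Write the polar decomposition $B\Lambda=OS$, with $O$ orthogonal and $S\succ0$. Computing in an eigenbasis of $S$ shows that $\mathrm{Tr}(U'OS)\le\mathrm{Tr}\,S$, with equality only if $U'O=I$. Thus $U=O^T$. It follows that $X^TX=L$ and $X\Lambda=S$, which proves (i) and (ii).

For (iii), take an orthonormal eigenbasis $y_1,\dots,y_n$ of $\Lambda^{-1/2}S\Lambda^{-1/2}$, with eigenvalues $\sigma_k>0$. The vectors $v_k=\Lambda^{1/2}y_k$ satisfy

$$
Xv_k=\sigma_kv_k,\qquad\sum_kv_kv_k^T=\Lambda.
$$

By (11), $(2\Omega)^{-1}$ is a static envelope and $v_k^TY(\sigma_k)v_k=2v_k^T\Omega v_k$.

Let $(2\Omega')^{-1}$ be any static envelope. Then $2\Omega'\preceq Y(\sigma_k)$, so $v_k^T\Omega'v_k\le v_k^T\Omega v_k$. Summing over $k$ gives $\mathrm{Tr}[\Lambda(\Omega'-\Omega)]\le0$. By convexity,

$$
\mathrm{Tr}\,(\Omega')^{-p}\ \ge\ \mathrm{Tr}\,\Omega^{-p}-p\,\mathrm{Tr}[\Lambda(\Omega'-\Omega)]\ \ge\ \mathrm{Tr}\,\Omega^{-p}.
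$$

Hence $(2\Omega)^{-1}=\Gamma_p$. ∎

### C. Optimality implies dissipation

**Lemma 5.** *The matrix $X$ of Lemma 4 satisfies (12).*

*Proof.* Let $C=\Omega-X$. Then $C+C^T=D$, and (12) says that $\Omega C+C^T\Omega\succeq0$.

By Lemma 4(ii), the matrix $E=C\Omega^{-p-1}$ is symmetric. Choose an orthonormal basis in which $\Omega=\mathrm{diag}(\omega_k)$. From $C=E\Omega^{p+1}$ we get

$$
D_{kl}=E_{kl}\big(\omega_k^{p+1}+\omega_l^{p+1}\big),\qquad
(\Omega C+C^T\Omega)_{kl}=E_{kl}\,\omega_k\omega_l\big(\omega_k^p+\omega_l^p\big).
$$

With $a_k=\omega_k^{p+1}$ and $\alpha=p/(p+1)\in(0,1)$, it follows that

$$
(\Omega C+C^T\Omega)_{kl}=(\Omega D\Omega)_{kl}\cdot\frac{a_k^\alpha+a_l^\alpha}{a_k+a_l}. \tag{13}
$$

The second factor is a positive semidefinite matrix, a fact due to Kwong [14]. To verify it, use $a^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{a}{a+t}\,t^{\alpha-1}dt$ to write

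$$
\frac{a_k^\alpha+a_l^\alpha}{a_k+a_l}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\Big(\frac{2a_ka_l}{a_k+a_l}+t\Big)\frac{t^{\alpha-1}\,dt}{(a_k+t)(a_l+t)}.
$$

The integrand is positive semidefinite, because $1/(a_k+a_l)=\int_0^\infty e^{-a_kx}e^{-a_lx}dx$ is a Gram matrix.

Since $\Omega D\Omega\succeq0$, the Schur product theorem applied to (13) completes the proof. ∎

Lemmas 3–5 prove Theorem 1(a) for $\ell=0$ and $L\succ0$.

## V. Model with turbine dynamics

### A. Turbines as additional buses

A turbine branch behaves like a bus with no inertia and damping $k_j$, joined to bus $i(j)$ by a line of weight $k_j/\tau_j$. This is the Maxwell element of mechanics. We give these buses a small inertia and pass to the limit.

Let $K_0=\mathrm{diag}(k_j)$. For $0\le\epsilon<1$, define symmetric matrices acting on $x=(w,\xi)\in\mathbb R^{n+\ell}$ by

$$
\hat M_\epsilon=\mathrm{diag}(M,\epsilon K_0),\qquad \hat D=\mathrm{diag}(D,K_0),
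$$

$$
x^T\hat L_\epsilon x=w^TLw+\epsilon|w|^2+\sum_j\frac{k_j}{\tau_j}(w_{i(j)}-\xi_j)^2 .
$$

Put $\hat Y_\epsilon(\sigma)=\sigma\hat M_\epsilon+\hat D+\hat L_\epsilon/\sigma$, which is positive definite for $\sigma>0$. The identity

$$
\min_\xi\Big[\xi^2+\frac{(b-\xi)^2}{\tau\sigma}\Big]=\frac{b^2}{1+\tau\sigma}
$$

gives

$$
\min_\xi\ x^T\hat Y_0(\sigma)x=w^TY(\sigma)w. \tag{14}
$$

So $Y(\sigma)$ is a Schur complement of $\hat Y_0(\sigma)$. The leading $n\times n$ block $T_\epsilon(\sigma)$ of $\hat Y_\epsilon(\sigma)^{-1}$ therefore converges to $T(\sigma)$ as $\epsilon\to0$.

### B. Proof of Theorem 1(a)

Fix $p$. For $\epsilon>0$ both $\hat M_\epsilon$ and $\hat L_\epsilon$ are positive definite, so Section IV applies to the augmented system. Let $\hat\Gamma_\epsilon$ be its optimal static envelope, with norms weighted by $\hat M_\epsilon$. Let $G_\epsilon$ be the leading block of $\hat\Gamma_\epsilon$, and $W_\epsilon(t)$ the leading block of the augmented step response. Then

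$$
T_\epsilon(\sigma)\preceq G_\epsilon,\qquad-2G_\epsilon\preceq W_\epsilon(t)\preceq2G_\epsilon. \tag{15}
$$

*Convergence of the envelopes.* By (14), $x^T\hat Y_\epsilon(\sigma)x\ge w^T\Gamma_p^{-1}w$. Also $x^T\hat Y_\epsilon(\sigma)x\ge\xi^TK_0\xi$. Averaging these bounds with weights $1-\sqrt\epsilon$ and $\sqrt\epsilon$ shows that

$$
\mathrm{diag}\Big(\frac{\Gamma_p}{1-\sqrt\epsilon},\ \frac{K_0^{-1}}{\sqrt\epsilon}\Big)
$$

is a static envelope of the augmented system. Eigenvalue interlacing and the optimality of $\hat\Gamma_\epsilon$ now give

$$
\|G_\epsilon\|_p^p\ \le\ \|\hat\Gamma_\epsilon\|_p^p\ \le\ (1-\sqrt\epsilon)^{-p}\|\Gamma_p\|_p^p+\ell\,\epsilon^{p/2}. \tag{16}
$$

Thus $G_\epsilon$ stays bounded as $\epsilon\to0$. By (15) and (16), each limit point is a static envelope of norm at most $\|\Gamma_p\|_p$. By uniqueness, $G_\epsilon\to\Gamma_p$.

*Passage to the limit in time.* Fix $v\in\mathbb R^n$ and a sign, and put $f_\epsilon(t)=v^T(2G_\epsilon\pm W_\epsilon(t))v$. By (15), these functions are nonnegative and uniformly bounded as $\epsilon\to0$. Along a subsequence they converge weak-$*$ in $\mathcal L_\infty(0,\infty)$ to some $f\ge0$.

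Testing against $e^{-\sigma t}$ shows that $f$ has Laplace transform $v^T(2\Gamma_p\pm T(\sigma))v/\sigma$. By uniqueness of Laplace transforms, $f(t)=v^T(2\Gamma_p\pm W(t))v$ almost everywhere. The right side is continuous, so it is nonnegative for every $t$. ∎

### C. A linear matrix inequality

The condition in (4) involves all $\sigma>0$. The factor $X$ reduces it to a finite test.

**Proposition 6.** *For $\gamma>0$, we have $\rho\le1/\gamma$ if and only if there is a real square matrix $X$ of order $n+\ell$ with*

$$
\begin{bmatrix}\hat M_0&X\\X^T&\hat L_0\end{bmatrix}\succeq0,\qquad\hat D+X+X^T\succeq\gamma\hat M_0. \tag{17}
$$

*Proof.* Suppose (17) holds. Evaluating the first inequality at $(\sqrt\sigma\,x,-x/\sqrt\sigma)$ gives $\sigma\hat M_0+\hat L_0/\sigma\succeq X+X^T$. Hence $\hat Y_0(\sigma)\succeq\gamma\hat M_0$, and (14) yields $Y(\sigma)\succeq\gamma M$.

Conversely, apply Lemma 4 to the augmented system and undo the normalization of $\hat M_\epsilon$. This gives a matrix $X$ with

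$$
X^T\hat M_\epsilon^{-1}X=\hat L_\epsilon,\qquad
\hat D+X+X^T=\hat\Gamma_\epsilon^{-1}\succeq\hat M_\epsilon/\|\hat\Gamma_\epsilon\|_p.
$$

The first relation implies the block inequality in (17) with $\hat M_\epsilon$ and $\hat L_\epsilon$, and that inequality bounds $X$ uniformly in $\epsilon$ and $p$. Take a limit point as $\epsilon\to0$, and then as $p\to\infty$. By (16) and (8), the limit satisfies (17) with $\gamma=1/\rho$, and so with every smaller $\gamma$. ∎

For fixed $\gamma$ and $\tau_j$, condition (17) is jointly linear in $X$, the inertias, the damping, the droop gains and the line weights. For a specification $\mathcal N\le\nu$, it is *sufficient* with $\gamma=2/\nu$ and *necessary* with $\gamma=1/\nu$.

## VI. Consequences for non-proportional networks

From now on $D=\mathrm{diag}(d_i)$ and $L$ is a Laplacian. Write $\bar m=\sum_im_i$, $\bar d=\sum_id_i$ and $\bar k=\sum_jk_j$.

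### A. Reinforcement and interconnection

A change of parameters moves the oscillation modes and may bring their peaks into alignment. Theorem 1 limits the damage this can do.

**Corollary 7.** *(i) Keep the inertias fixed. Increase any line weights, damping coefficients or droop gains, and decrease any turbine time constants. The new worst-case Nadir satisfies $\mathcal N'\le2\mathcal N$.*

*(ii) Join any number of areas, each satisfying Assumption 1, by arbitrary tie lines. If area $a$ in isolation has worst-case Nadir $\mathcal N_a$, then the interconnected grid has $\mathcal N\le2\max_a\mathcal N_a$.*

*Proof.* Each change in (i) increases $Y(\sigma)$ in the semidefinite order. Hence $\mathcal N'\le2\rho'\le2\rho\le2\mathcal N$. For (ii), apply (i) to the disconnected union of the areas, whose worst-case Nadir is $\max_a\mathcal N_a$. ∎

The factor 2 does not accumulate over successive changes. Taking single machines as the areas, we also get a local rule: if $m_i\,g_i(\sigma)\le\nu/2$ for every machine and every $\sigma>0$, then $\mathcal N\le\nu$ on every network.

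**Remark 2.** Line outages and system splits are left aside in [1]. In the linear model, losing a line that carries a flow $P$ from $i$ to $j$ is the step $u_0=P(e_i-e_j)$ applied to the remaining network. Theorem 1 does not require connectivity, so it covers these events provided each island retains some damping or droop.

### B. The role of inertia

Replace $M$ by $cM$ in the dynamics, but keep the weights $M$ in (3). Denote the resulting worst-case Nadir by $\mathcal N(c)$.

**Corollary 8.** *For $c\ge1$,*

$$
\frac{\mathcal N(1)}{2\sqrt c}\le\mathcal N(c)\le2\,\mathcal N(1). \tag{18}
$$

*If all $d_i>0$, then for every $c>0$,*

$$
\frac{\bar m}{\bar d+\bar k}\le\mathcal N(c)\le2\max_i\frac{m_i}{d_i}. \tag{19}
$$

*Proof.* Let $Y_c(\sigma)=c\sigma M+K(\sigma)+L/\sigma$. Let $\gamma(c)$ be the largest $\gamma$ such that $Y_c(\sigma)\succeq\gamma M$ for all $\sigma>0$. Theorem 1 gives $1/\gamma(c)\le\mathcal N(c)\le2/\gamma(c)$.

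For $c\ge1$, a termwise comparison shows that $Y_c(\sigma)\succeq Y_1(\sigma)$ and $Y_c(\sigma/\sqrt c)\preceq\sqrt c\,Y_1(\sigma)$. So $\gamma(1)\le\gamma(c)\le\sqrt c\,\gamma(1)$, which gives (18).

Finally, $Y_c(\sigma)\succeq D$, and $\mathbf 1^TY_c(\sigma)\mathbf 1\to\bar d+\bar k$ as $\sigma\to0$. These two facts give (19). ∎

Inequality (19) is a network-wide form of the conclusion of [1]. If every ratio $d_i/m_i$ is at least a fixed fraction of $(\bar d+\bar k)/\bar m$, then rescaling inertia changes the Nadir by a bounded factor only.

Formula (9) shows where that conclusion ends. For one machine with $d^2\tau/k\ll m\ll k\tau$, the Nadir per unit step is of order $\sqrt{\tau/(mk)}$. In this range the square root in (18) is the true rate.

### C. System frequency

Let $\bar w=\sum_im_iw_i/\bar m$ be the COI frequency. Define the aggregate machine and its static gain by

$$
\bar g(s)=\Big(\bar ms+\bar d+\sum_j\frac{k_j}{1+\tau_js}\Big)^{-1},\qquad\bar\rho=\bar m\sup_{\sigma>0}\bar g(\sigma).
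$$

The next two propositions are proved in Appendix A.

**Proposition 9.** *Suppose the network is connected and $n\ge2$.*

*(i) For a step $u_0$, put $\bar u=\mathbf 1^Tu_0$, $\tilde u=u_0-\bar u\,M\mathbf 1/\bar m$ and $R=\tilde u^TL^\dagger\tilde u$. Then*

$$
\frac{\bar\rho\,|\bar u|}{\bar m}-\sqrt{\frac R{\bar m}}\ \le\ \sup_{t\ge0}|\bar w(t)|\ \le\ \frac{2\rho\,|\bar u|}{\bar m}+\sqrt{\frac R{\bar m}}.
$$

*(ii) Let $\lambda_1$ be the smallest nonzero eigenvalue of $M^{-1/2}LM^{-1/2}$, and put*

$$
\delta=\max_i\frac{d_i}{m_i},\qquad a=\max_i\frac1{m_i}\sum_{j:\,i(j)=i}\frac{k_j}{\tau_j}.
$$

*If $\beta>0$ and $\lambda_1\ge\beta a+\frac14(\beta\delta+1/\bar\rho)^2$, then $\bar\rho\le\rho\le(1+1/\beta)\bar\rho$.*

For the aggregate machine alone, the supremum over $\sigma$ can be replaced by one evaluation. Let $\sigma_*$ be the unique positive solution of

$$
\bar m\sigma=\bar d+\sum_j\frac{k_j}{1+\tau_j\sigma}.
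$$

**Proposition 10.** *The unit step response $h$ of $\bar g$ satisfies*

$$
\sup_{t\ge0}|h(t)|\le\frac1{\bar m\sigma_*}=2\bar g(\sigma_*).
$$

*Consequently, in the aggregated model a step of size $P>0$ causes a deviation of at most $\Delta$ whenever*

$$
\bar d+\sum_j\frac{k_j}{1+\tau_jP/(\bar m\Delta)}\ \ge\ \frac P\Delta. \tag{20}
$$

This bound is exact for the swing model, and asymptotically exact in the slow-turbine limit of Section III-B. Condition (20) is linear in the damping and the droop gains.

## VII. Numerical illustrations

The following values come from closed-form expressions. We take one machine with $k=20$ p.u. and $\tau=5$ s, subject to a unit step. The exact Nadir is given by the formula in [1, Sec. V].

| $m$ | $d$ | Lower bound $\rho/m$ | Exact Nadir | Proposition 10 | Upper bound $2\rho/m$ |
|---|---|---|---|---|---|
| 2.5 | 1 | 0.147 | 0.259 | 0.286 | 0.293 |
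| 10 | 1 | 0.086 | 0.149 | 0.167 | 0.172 |
| 10 | 10 | 0.048 | 0.069 | 0.079 | 0.097 |
| 40 | 10 | 0.037 | 0.052 | 0.061 | 0.073 |

In the two lightly damped cases, the upper bound of Theorem 1 exceeds the exact value by 13% and 15%.

Now consider a connected network of any size and topology with $d_i/m_i=0.1$. Machines holding half of the total inertia have no governor, and the others have $k_i/m_i=4$ and $\tau_i=5$ s. This network is far from proportional.

Up to scale, its aggregate machine is the second row of the table. So $\bar\rho=0.858$ s, and the aggregated model predicts a Nadir-to-RoCoF ratio of $1.49$ s. Here $\delta=0.1$ and $a=0.8$, so Proposition 9(ii) applies with $\beta=10$ once $\lambda_1\ge9.2\ \mathrm s^{-2}$. That holds if the slowest inter-area frequency $\sqrt{\lambda_1}/2\pi$ is at least $0.5$ Hz.

Every such network has $\mathcal N\le1.89$ s. This exceeds the aggregated prediction by less than 27%, and it covers all step directions.

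## VIII. Conclusions

In the linearized lossless model with parallel first-order turbine lags, a static calculation determines the inertia-weighted worst-case Nadir to within a factor of two. No proportionality, minimum connectivity or bound on the network size is needed. The reason is that the optimality condition for the smallest static envelope implies the dissipation inequality for a Lyapunov function. The static quantity is monotone in the stabilizing resources and has an LMI description, so it can serve as a planning constraint with a known margin.

At individual buses we have proved only the upper bound (6), and Proposition 2 rules out the most direct two-sided version. We have not proved the network analogue of Proposition 10, namely that $K(\sigma)+L/\sigma\succeq\sigma M$ at a single $\sigma>0$ implies $\mathcal N\le1/\sigma$. Line losses and governor saturation also remain open, since the proof uses both symmetry and linearity.

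## Appendix A. Results on the system frequency

*Proof of Proposition 9.* (i) Put $\mu=M\mathbf 1/\bar m$, so that $|\mu|^2_{M^{-1}}=1/\bar m$. By symmetry of $W$,

$$
\bar w(t)=\bar u\,\mu^TW(t)\mu+\tilde u^TW(t)\mu.
$$

Theorem 1 gives $|\mu^TW(t)\mu|\le2\rho/\bar m$. In the other direction, averaging and Cauchy–Schwarz give, for every $\sigma>0$,

$$
\sup_t\mu^TW(t)\mu\ \ge\ \mu^TT(\sigma)\mu\ \ge\ \frac{(\mu^T\mathbf 1)^2}{\mathbf 1^TY(\sigma)\mathbf 1}=\bar g(\sigma).
$$

It remains to bound the second term. Let $(w,\xi)$ be the response to the step $\mu$. Differentiating (1) yields

$$
\frac{d}{dt}\Big(|\dot w|_M^2+w^TLw+\sum_jk_j\tau_j\dot\xi_j^2\Big)=-2\dot w^TD\dot w-2\sum_jk_j\dot\xi_j^2\le0. \tag{21}
$$

The bracket starts at $1/\bar m$, so $w^TLw\le1/\bar m$. Since $\mathbf 1^T\tilde u=0$, the vector $\tilde u$ lies in the range of $L$. Hence $|\tilde u^Tw|^2\le R\,w^TLw\le R/\bar m$.

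(ii) Testing (4) on $\mathbf 1$ gives $\rho\ge\bar\rho$. For the other bound, write $x=b\mathbf 1+z$ with $\mathbf 1^TMz=0$. Since $K(\sigma)\succeq0$,

$$
x^TK(\sigma)x\ \ge\ \frac{\beta}{1+\beta}\,b^2\,\mathbf 1^TK(\sigma)\mathbf 1-\beta\,z^TK(\sigma)z.
$$

Also $K(\sigma)\preceq(\delta+a/\sigma)M$ and $x^TLx\ge\lambda_1|z|_M^2$. Therefore

$$
x^TY(\sigma)x\ \ge\ \frac\beta{1+\beta}\,\frac{b^2}{\bar g(\sigma)}+\Big(\sigma+\frac{\lambda_1-\beta a}\sigma-\beta\delta\Big)|z|_M^2.
$$

The last bracket is at least $2\sqrt{\lambda_1-\beta a}-\beta\delta\ge1/\bar\rho$. Moreover $1/\bar g(\sigma)\ge\bar m/\bar\rho$ and $|x|_M^2=\bar mb^2+|z|_M^2$. Thus $Y(\sigma)\succeq\frac{\beta}{(1+\beta)\bar\rho}M$, as required. ∎

*Proof of Proposition 10.* Rescale time and power so that $\bar m=\sigma_*=1$. Then

$$
\bar d+\sum_j\frac{k_j}{1+\tau_j}=1. \tag{22}
$$

Put $z=\dot h$ and $z_j=\dot\xi_j=(h-\xi_j)/\tau_j$. These satisfy

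$$
\dot z=-\bar dz-\sum_jk_jz_j,\qquad\tau_j\dot z_j=z-z_j,\qquad z(0)=1,\quad z_j(0)=0.
$$

Differentiation shows that

$$
z(t+r)z(t-r)-\sum_jk_j\tau_jz_j(t+r)z_j(t-r)
$$

does not depend on $r\in[0,t]$. Comparing $r=t$ with $r=0$ gives

$$
\dot h(2t)=z(t)^2-\sum_jk_j\tau_jz_j(t)^2. \tag{23}
$$

*Upper bound.* Let $v=\sum_jk_j\tau_jz_j/(1+\tau_j)$. By (22), $\frac d{dt}(z-v)=-(z+v)$. By Cauchy–Schwarz and (22), $v^2\le\sum_jk_j\tau_jz_j^2$. Hence

$$
\frac d{dt}\big[h(2t)+(z-v)^2\big]=2v^2-2\sum_jk_j\tau_jz_j^2\le0.
$$

The bracket equals $1$ at $t=0$, so $h\le1$.

*Lower bound.* We have

$$
h(2t)=2hz+\bar dh^2+\sum_jk_j\xi_j^2,
$$

with the right side evaluated at $t$. Indeed, both sides vanish at $t=0$, and they have the same derivative by (23).

By (21), $\mathcal E=z^2+\sum_j(k_j/\tau_j)(h-\xi_j)^2$ is at most $1$. Minimizing over the $\xi_j$ and using (22) gives $h(2t)+\mathcal E\ge(h+z)^2\ge0$. So $h\ge-1$.

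Finally, (20) says that $\sigma_*\ge P/(\bar m\Delta)$, which is the same as $P/(\bar m\sigma_*)\le\Delta$. ∎

## Appendix B. Proof of Proposition 2

For $\epsilon>0$, let

$$
\Phi(z)=\frac\epsilon z+\sum_{k=1}^r\frac{5^k}{z+25^k}.
$$

Every probability measure with $r+1$ atoms is the spectral measure of $e_1$ for a symmetric tridiagonal matrix of order $r+1$ with negative off-diagonal entries. This follows from the three-term recurrence for its orthogonal polynomials. Hence $\Phi(z)=c\,e_1^T(zI+J)^{-1}e_1$ for such a matrix $J$ and some $c>0$, where $J$ has eigenvalues $0,25,\dots,25^r$.

By the Perron–Frobenius theorem, $J$ has a positive null vector $v$. Scale it so that $v_1^{-2}=c$, and put

$$
M=\mathrm{diag}(v_i^2),\qquad L=M^{1/2}JM^{1/2},\qquad D=\epsilon M.
$$

Then $L$ is the Laplacian of a path, and

$$
T_{11}(s)=s\,\Phi(s^2+\epsilon s)=\frac\epsilon{s+\epsilon}+\sum_{k=1}^r\frac{5^ks}{s^2+\epsilon s+25^k}.
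$$

This function is stable and has positive real part on the imaginary axis. For $\sigma>0$,

$$
T_{11}(\sigma)\le1+\sum_k\min\Big(\frac\sigma{5^k},\frac{5^k}\sigma\Big)\le1+2\cdot\frac54=\frac72.
$$

As $\epsilon\to0$, we have $W_{11}(\pi/2)\to\sum_{k=1}^r\sin(5^k\pi/2)=r$, because $5^k\equiv1\pmod4$. A sufficiently small $\epsilon$ proves the claim. ∎
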